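# A Short Convergence Proof for Sequential Downscaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Downscaling distributes known regional totals among locations so that the result departs as little as possible from a prior. Fischer, Ermolieva, Ermoliev and Van Velthuizen proposed to compute such a distribution by alternately correcting its row sums and its weighted column sums. They argued by duality that the corrections converge to the solution of least relative entropy.

This paper gives a short direct proof of their theorem. The data are assumed positive and the constraints must have a nonnegative solution, but no strictly positive solution is required. The proof consists of two substitutions into one identity, followed by a passage to the limit. It keeps the general plan of Bregman and Csiszár but needs neither projection theory nor Pinsker's inequality. Its only estimate is $\ln t\le t-1$.

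**Keywords:** Downscaling, cross-entropy, iterative scaling, generalized transportation constraints.

## 1 Introduction

Production statistics are usually reported for whole countries, while information on land and yields is available cell by cell. Many local allocations agree with both sources, and a common way to choose among them is to minimize relative entropy with respect to a prior. Fischer, Ermolieva, Ermoliev and Van Velthuizen [9] introduced a balancing method for this problem. Its convergence is the main result of their report (Proposition 1).

When all yields are equal, the method is classical matrix scaling. Convergence in that case was studied by Sinkhorn [13] and Bregman [3], among many others; see the survey [10]. The proof in [9] allows unequal yields. It constructs a dual problem and then appeals to a convergence theorem for cyclic ascent. The shortest general argument known to us is the projection argument of Bregman [4] and Csiszár [6], presented also in [7, Section 5]. It remains the standard tool and was recently applied to a related problem with weighted column constraints [1].

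Our purpose is to simplify that argument for the method of [9]. The projection proof analyzes the two corrections separately and must compare matrices of different total mass. We treat both corrections together and compare only matrices with the same row sums. It is then enough to know that relative entropy is nonnegative.

Section 2 describes the problem and explains why solutions with zero entries must be allowed. Section 3 contains the whole proof and uses no cited result. Section 4 compares it with earlier proofs and identifies the borrowed ideas. Section 5 draws two consequences for computation, and Section 6 concludes.

## 2 The Downscaling Problem: Two Examples

### 2.1 Allocation of Crops to Grid Cells

Suppose that cell $i$ has arable area $a_i$, that crop $j$ has yield $d_{ij}$ there, and that the national output of crop $j$ is $b_j$. The unknown areas $x_{ij}\ge 0$ must satisfy

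$$\sum_{j=1}^n x_{ij}=a_i,\qquad i=\overline{1,m}, \tag{1}$$

$$\sum_{i=1}^m d_{ij}x_{ij}=b_j,\qquad j=\overline{1,n}. \tag{2}$$

Prior knowledge is expressed by shares $q_{ij}$ of cell $i$ assigned to crop $j$. The choice $d_{ij}=1$ gives the ordinary transportation constraints.

### 2.2 A Problem with No Positive Solution

Take $m=n=2$, $a=(1,1)$, $b=(2,2)$, $d_{11}=d_{22}=2$ and $d_{12}=d_{21}=1$. Adding the two equations (2) and subtracting the two equations (1) gives $x_{11}+x_{22}=2$. Hence the identity matrix is the only nonnegative solution.

Thus positive data can force zero entries. The optimum then has no representation $q_{ij}\alpha_i e^{d_{ij}\beta_j}$ with $\alpha_i>0$ and finite $\beta_j$. The proof in [9] assumes a positive solution and uses such a representation. The proof below covers both cases at once.

## 3 Convergence of the Sequential Method

Let all $a_i,b_j,d_{ij},q_{ij}$ be positive, with $\sum_j q_{ij}=1$ for each $i$. Denote by $F$ the set of nonnegative matrices satisfying (1), (2). The problem is to minimize over $F$ the function

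$$H(x)=\sum_{i,j}x_{ij}\ln\frac{x_{ij}}{q_{ij}},\qquad 0\ln 0=0. \tag{3}$$

The method of [9] is as follows.

**Step 1:** Set $x^0_{ij}=a_iq_{ij}$. Repeat Steps 2–4 for $k=1,2,\dots$

**Step 2:** For each $j$, find $\beta^k_j$ such that

$$\sum_i d_{ij}x^{k-1}_{ij}e^{d_{ij}\beta^k_j}=b_j. \tag{4}$$

The left side increases continuously and strictly from $0$ to $\infty$ as a function of $\beta_j^k$, so there is exactly one root.

**Step 3:** Set

$$z^k_{ij}=x^{k-1}_{ij}e^{d_{ij}\beta^k_j},\qquad r^k_i=\sum_j z^k_{ij},\qquad \alpha^k_i=a_i/r^k_i. \tag{5}$$

**Step 4:** Set

$$x^k_{ij}=\alpha^k_i z^k_{ij}. \tag{6}$$

All these matrices are positive. Every $x^k$ satisfies (1), and every $z^k$ satisfies (2).

**Proposition 1.** *If $F$ is nonempty, then $H$ has a unique minimizer $x^*$ on $F$, and $x^k\to x^*$.*

**Lemma** (Gibbs' inequality). *If $u\ge0$ and $v>0$ both satisfy (1), then $\sum_j u_{ij}\ln(u_{ij}/v_{ij})\ge0$ for each $i$.*

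**Proof.** The inequality $\ln t\le t-1$ gives $u_{ij}\ln(u_{ij}/v_{ij})\ge u_{ij}-v_{ij}$, and this also holds when $u_{ij}=0$. The right sides sum over $j$ to zero. ∎

**Proof of Proposition 1.** Define

$$L_0=\sum_i a_i\ln a_i,\qquad L_k=L_{k-1}+\sum_i a_i\ln\alpha^k_i+\sum_j b_j\beta^k_j .$$

By (5) and (6), $\ln(x^k_{ij}/x^{k-1}_{ij})=\ln\alpha^k_i+d_{ij}\beta^k_j$. So for any matrix $w$ that satisfies (2) and has row sums $w_i$,

$$\sum_{i,j}w_{ij}\ln\frac{x^k_{ij}}{x^{k-1}_{ij}}=L_k-L_{k-1}-\sum_i(a_i-w_i)\ln\alpha^k_i. \tag{7}$$

First take $w=p\in F$. The last sum in (7) vanishes. Adding over the iterations, starting from $x^0_{ij}=a_iq_{ij}$, gives

$$L_k=\sum_{i,j}p_{ij}\ln\frac{x^k_{ij}}{q_{ij}}\le H(p)\qquad\text{for every }p\in F, \tag{8}$$

where the inequality is the Lemma for $u=p$, $v=x^k$.

Next take $w=z^k$. Each row of $z^k$ is a positive multiple of the same row of $x^k$. Hence the left side of (7) is nonnegative, by the Lemma for $u=x^k$, $v=x^{k-1}$, and

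$$L_k-L_{k-1}\ge\sum_i(a_i-r^k_i)\ln\frac{a_i}{r^k_i}. \tag{9}$$

Each term on the right is nonnegative and grows as $r_i^k$ moves away from $a_i$ on either side. Since $L_k$ is bounded above by (8), these terms tend to zero. Therefore $r_i^k\to a_i$, that is, $\alpha^k_i\to1$.

The sequence $x^k$ is bounded by (1). Let $y$ be the limit of any convergent subsequence. By (6), $z^k\to y$ along the same subsequence, so $y\in F$. We may therefore put $p=y$ in the equality of (8). Along the subsequence,

$$L_k=\sum_{y_{ij}>0}y_{ij}\ln\frac{x^k_{ij}}{q_{ij}}\longrightarrow H(y).$$

The inequality in (8) now gives $H(y)\le H(p)$ for every $p\in F$. As $H$ is strictly convex and $F$ is convex, $y$ is the unique minimizer. A bounded sequence with only one limit point converges. ∎

**Remark 1.** The zero coefficients mentioned in [9] need no further argument. Allow $q_{ij}\ge0$ and $d_{ij}\ge0$, keeping $a_i,b_j>0$ and $\sum_jq_{ij}=1$. Require the matrices in $F$ to vanish wherever $q$ does, and assume that $F$ is nonempty. Since $b_j>0$, each column has an entry with $d_{ij}q_{ij}>0$, so (4) still has exactly one root. The iterates are positive exactly where $q$ is. The proof then applies with all sums restricted to those entries.

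## 4 Likelihood and Information Projections

By (8), $L_k$ is, up to a constant, the log likelihood of the estimate $x^k$ when a feasible matrix $p$ is regarded as data. The use of this quantity is not new. The difference $H(p)-L_k$ is the divergence that decreases in the proofs of Bregman [4], Darroch and Ratcliff [8] and Csiszár [6]. For $d_{ij}=1$, Brossard and Leuridan [5, Section 5.2] work with the product $\prod_{i,j}(x^k_{ij})^{p_{ij}}$ and observe that its growth factor does not depend on $p$. The plan of summing the increments and then identifying the limit points also comes from this literature.

The simplification lies in how the plan is carried out. Step 2 need not preserve total mass. For example, with the data of Section 2.2 and $q_{ij}=1/2$, both $\beta^1_j$ are positive and the mass increases. Csiszár's theorem for probability distributions [6, Theorem 3.2] therefore does not apply verbatim, and neither does the arithmetic-geometric mean estimate in [5]. The projection proof works instead with the extended divergence

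$$D(u,v)=\sum_{i,j}\Big(u_{ij}\ln\frac{u_{ij}}{v_{ij}}-u_{ij}+v_{ij}\Big).$$

It has three ingredients besides compactness:

1. Each of the two corrections is recognized as a projection and shown to satisfy a Pythagorean identity for $D$.
2. An inequality of Pinsker type, or a substitute valid near the boundary and for unequal masses, converts small divergences into small distances between successive matrices.
3. A further Pythagorean identity, or transitivity of projections, identifies the limit with the projection of the prior onto $F$.

In Section 3, the one linear identity (7) does the work of the first and third ingredients. The second is not needed. Substituting $w=z^k$ exhibits the row imbalances directly in (9), so no divergence between matrices has to be converted into a distance. No estimate for $\beta^k$ is used, and the existence of the minimizer comes out as a conclusion.

**Remark 2.** For $d_{ij}=1$, inequality (9) also follows from two known facts. One is the exact formula for the gain in a scaling step, used in [2]. The other is the decrease of relative entropy under taking marginals, used for matrix scaling in [11]. Our contribution is the derivation of (9) for arbitrary weights by substitution into (7), and the resulting shorter proof within the classical plan.

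## 5 Practical Consequences

The numbers $L_k$ can be computed during the iteration without knowing a feasible matrix. Put

$$A=\sum_i a_i,\qquad C=\frac1A\sum_i a_i\ln\frac1{\min_jq_{ij}},\qquad \varepsilon_k=\frac1A\sum_i|a_i-r^k_i|.$$

The matrix $z^k$ satisfies (2) exactly, and $\varepsilon_k$ is its relative error in (1).

**Proposition 2.** *Let all $a_i,b_j,d_{ij},q_{ij}$ be positive, with $\sum_jq_{ij}=1$.*

*(i) If $F$ is nonempty and $\varepsilon>0$, then $\varepsilon_k\ge\varepsilon$ for at most $C(1+\varepsilon)/\varepsilon^2$ indices $k$.*

*(ii) The set $F$ is empty if and only if $L_k>L_0+AC$ for some $k$.*

**Proof.** For $p\in F$ we have $p_{ij}\le a_i$, and hence $H(p)\le L_0+AC$. By (8), $L_k\le L_0+AC$ for all $k$ whenever $F$ is nonempty.

For positive $a$ and $r$,

$$(a-r)\ln\frac ar\ge\frac{(a-r)^2}{\max(a,r)}\ge\frac{(a-r)^2}{a+|a-r|}.$$

Together with (9) and the Cauchy–Schwarz inequality, this gives $L_k-L_{k-1}\ge A\varepsilon_k^2/(1+\varepsilon_k)$. Summing over $k$ proves (i), since $t^2/(1+t)$ is increasing for $t\ge0$.

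One direction of (ii) is the bound on $L_k$ just proved. For the other, note that the derivation of (9) does not use a feasible matrix. If $L_k$ is bounded above, then $\alpha^k_i\to1$ as in Section 3, and any limit point of $x^k$ belongs to $F$. ∎

**Remark 3.** Part (i) bounds the imbalance, not the distance to $x^*$. Bounds of order $\varepsilon^{-2}$ are known for matrix scaling [2] and for a related weighted problem [1]. Rates for the dual objective of general two-block methods, under boundedness assumptions on the iterates, are given in [12].

## 6 Concluding Remarks

For positive data and a nonempty feasible set, convergence of the method of [9] follows from identity (7), Gibbs' inequality and compactness. Solutions with zero entries need no separate treatment.

The proof relies on the fact that one of the two corrections rescales whole rows. It does not replace the projection theory for arbitrary systems of linear constraints, and it gives no rate for $\|x^k-x^*\|$.

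## References

[1] Acharya, A., Sun, Y., Raymond, R., Lopez-Piqueres, J., Augustino, B., Chakrabarti, S., Kim, J.L., Che, C. (2026): Non-Conservative Sinkhorn: Optimal Transport with Dissipation. arXiv:2612.40052.

[2] Altschuler, J., Weed, J., Rigollet, P. (2017): Near-Linear Time Approximation Algorithms for Optimal Transport via Sinkhorn Iteration. Advances in Neural Information Processing Systems 30. arXiv:1705.09634.

[3] Bregman, L.M. (1967): Proof of the Convergence of Sheleikhovskii's Method for a Problem with Transportation Constraints. USSR Computational Mathematics and Mathematical Physics 7/1, 191–204.

[4] Bregman, L.M. (1967): The Relaxation Method of Finding the Common Point of Convex Sets and Its Application to the Solution of Problems in Convex Programming. USSR Computational Mathematics and Mathematical Physics 7/3, 200–217.

[5] Brossard, J., Leuridan, C. (2018): Iterated Proportional Fitting Procedure and Infinite Products of Stochastic Matrices. Séminaire de Probabilités XLIX, Springer. arXiv:1606.09126.

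[6] Csiszár, I. (1975): I-Divergence Geometry of Probability Distributions and Minimization Problems. Annals of Probability 3/1, 146–158.

[7] Csiszár, I., Shields, P.C. (2004): Information Theory and Statistics: A Tutorial. Foundations and Trends in Communications and Information Theory 1/4, 417–528.

[8] Darroch, J.N., Ratcliff, D. (1972): Generalized Iterative Scaling for Log-Linear Models. Annals of Mathematical Statistics 43/5, 1470–1480.

[9] Fischer, G., Ermolieva, T., Ermoliev, Y., Van Velthuizen, H. (2006): Sequential Downscaling Methods for Estimation from Aggregate Data. Interim Report IR-06-002, IIASA, Laxenburg, Austria.

[10] Idel, M. (2016): A Review of Matrix Scaling and Sinkhorn's Normal Form for Matrices and Positive Maps. arXiv:1609.06349.

[11] Léger, F. (2021): A Gradient Descent Perspective on Sinkhorn. Applied Mathematics and Optimization 84. arXiv:2002.03758.

[12] Peyré, G. (2026): Robust Sublinear Convergence Rates for Iterative Bregman Projections. arXiv:2602.01372.

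[13] Sinkhorn, R. (1964): A Relationship between Arbitrary Positive Matrices and Doubly Stochastic Matrices. Annals of Mathematical Statistics 35/2, 876–879.
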